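# Negative Imaginary Control of Mechanical Systems with Polyak-Łojasiewicz Potentials: A Nearly Tight Limit on the Worst-Case Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative imaginary neural ODE (NINODE) controllers were introduced to asymptotically stabilize mechanical systems whose potential satisfies a Polyak-Łojasiewicz (PL) inequality. We study how far this guarantee can be improved for undamped plants with unit mass matrix. Let $\eta$ be the PL constant and $L$ the Lipschitz constant of the restoring force. For large $L/\eta$, we construct a smooth plant with two degrees of freedom whose settling time is at least $c\sqrt L/(\eta\log(L/\eta))$. This holds for every negative imaginary controller that has no feedthrough, starts from the zero state and has nonnegative closed-loop storage, even if it knows the plant and its state. An explicit NINODE with position and velocity as side signals achieves $O(\sqrt L/\eta)$ on any prescribed energy range, and $O(1/\sqrt\eta)$ for convex potentials. We also give a $C^1$ PL potential for which no controller in the class achieves even local exponential stability.

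**Keywords:** negative imaginary systems, neural ODEs, Polyak-Łojasiewicz inequality, performance limitations, invariant tori.

## 1. Introduction

Negative imaginary (NI) systems theory provides robust controllers for mechanical systems with colocated force actuators and position sensors (Lanzon and Petersen, 2008; Ghallab et al., 2018). Shi, Wang and Manchester (2025) made such controllers trainable by combining the Hamiltonian model of van der Schaft (2011) with the networks of Wang et al. (2024). Their Theorem 3 states that the resulting NINODE controller asymptotically stabilizes a fully actuated plant whose potential satisfies a Polyak-Łojasiewicz (PL) inequality. The theorem gives no rate, and performance is left to training.

It is natural to expect more. The PL inequality with constant $\eta$ makes gradient flow converge exponentially, at the same guaranteed rate as strong convexity (Polyak, 1963). One might therefore hope that a well-trained controller settles the plant in a time of order $1/\sqrt\eta$, the period of a linear spring of stiffness $\eta$.

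In this paper, we show that this is false. We consider undamped plants with unit mass matrix and an $L$-Lipschitz restoring force. The controllers are NI, have no feedthrough, start from the zero state and have nonnegative closed-loop storage. For large $L/\eta$, the settling time of the best controller on the worst plant lies between
$$
c\,\frac{\sqrt L}{\eta\log(L/\eta)}\qquad\text{and}\qquad C\,\frac{\sqrt L}{\eta}.
$$
The lower bound needs only two degrees of freedom. It is unaffected by a higher controller order, by additional sensors, or by dropping the Lipschitz constraints on the networks. The upper bound is achieved by a controller that meets those constraints and receives position and velocity as side signals. For convex potentials, the corresponding time has order exactly $1/\sqrt\eta$. Without a bound on $L$, exponential stabilization within this controller class can be impossible.

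The closest lower bound we know is due to Yue et al. (2023), who show that deterministic first-order optimization methods need on the order of $L/\eta$ gradient queries for PL functions. With $1/\sqrt L$ units of time per query, this is the scale above. However, their dimension grows with $L/\eta$, and their argument relies on the method not knowing the function. It does not apply to a controller trained on a known plant. Muehlebach and Jordan (2020) give continuous-time lower bounds for a class of gradient-based algorithms. Convergence rates for viscous damping under the PL inequality are given by Apidopoulos et al. (2022) and, locally, by Kassing and Weissmann (2024).

Our obstruction is dynamical. We bend a valley of the potential so that invariant tori separate its two ends in phase space, although the valley floor contains no barrier. This is inspired by the unilluminable room of Penrose and Penrose (1958) and the mushroom billiards of Bunimovich (2001). Small inputs can steer a system across invariant tori (Vaidya and Mezić, 2004), but crossing a family of positive measure takes a long time. Repeating the bend at every scale prevents the controller from escaping by changing the plant's energy.

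Section 2 defines the plants and controllers and states the KAM theorem that we use. Section 3 constructs the valley. Section 4 proves the two bounds. Section 5 gives plants that cannot be exponentially stabilized by these controllers.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Smooth means $C^\infty$. A diffeomorphism is supported in an open set if it is the identity outside a compact subset of that set. The positive constants $c,C$ may change from line to line. Forces $f(t)$ are continuous, and a force given on a finite interval is extended by its final value.

## 2. Preliminaries

### 2.1 Mechanical plants and negative imaginary controllers

Consider the plant
$$
\dot q=p,\qquad \dot p=-\nabla V(q)+u,\qquad q,p,u\in\mathbb R^n, \tag{1}
$$
with output $q$ and Hamiltonian $H_1=V(q)+\frac12|p|^2$. As in Shi et al. (2025), $V$ is of class $C^1$, $V(0)=0$, and
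$$
V(q)\ge\tfrac12\eta|q|^2,\qquad \tfrac12|\nabla V(q)|^2\ge\eta V(q). \tag{2}
$$
We write $V\in\mathcal P_n(\eta,L)$ if, in addition, $\nabla V$ is $L$-Lipschitz.

**Definition 1.** Consider a controller with state $x_2$, input $q$, an arbitrary side signal $z(t)$, and output $u=C_2(x_2)$, where $C_2\in C^1$ and $C_2(0)=0$. It is *admissible* for (1) if there is a function $H_2\in C^1$ with $H_2(0)=0$ such that $\dot H_2\le q^T\dot u$ along solutions and
$$
W(q,p,x_2):=H_1(q,p)+H_2(x_2)-q^TC_2(x_2)\ge0\quad\text{for all }(q,p,x_2). \tag{3}
$$

The NI inequality $\dot H_2\le q^T\dot u$ gives $\dot W\le0$. Hence (3) is automatic if the controller makes the origin globally attractive.

A NINODE controller has the form
$$
\dot x_2=[J_2(x_2,z)-R_2(x_2,z)]\big(\nabla H_2(x_2)-\nabla^TC_2(x_2)q\big),\qquad u=C_2(x_2), \tag{4}
$$
with $J_2=-J_2^T$ and $R_2=R_2^T>0$. We call it *certified* if it satisfies the conditions of Shi et al. (2025, Theorem 3):

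- $H_2=\frac12|\mathcal G|^2$, where $\mathcal G$ is $\gamma$-inverse Lipschitz and $\mathcal G(0)=0$;
- $C_2$ consists of the first $n$ components of a bi-Lipschitz map that fixes the origin and has upper Lipschitz constant $\overline\mu<\sqrt\eta\,\gamma$.

Certified controllers are admissible, since $W\ge\frac12\eta|q|^2+\frac12\gamma^2|x_2|^2-\overline\mu|q||x_2|\ge0$.

**Definition 2.** For a closed-loop solution starting at $(q,p,x_2)=(q_0,0,0)$, the *settling time* is
$$
T(q_0)=\inf\{t\ge0: V(q(t))\le V(q_0)/4\}.
$$

Our lower bounds apply to this first passage. In our upper bound, the potential also stays below the threshold after the stated time.

### 2.2 Persistence of invariant tori

We use the following qualitative form of the KAM theorem.

**Theorem 1** (Pöschel, 1982). *Let $h(I)$ be real analytic near a closed rectangle $\mathcal B\subset\mathbb R^2$, with $\nabla h$ a diffeomorphism onto its image. Fix a compact set $\mathcal K$ in the interior of $\mathcal B$ and a number $\gamma_*>0$. Suppose $\widetilde H(\theta,I)$ is smooth and sufficiently close to $h$ in $C^\infty(\mathbb T^2\times\mathcal B)$. Then there are $C^1$ coordinates $(\vartheta,\omega)$ near $\mathbb T^2\times\mathcal K$ in which Hamilton's equations for $\widetilde H$ read $\dot\vartheta=\omega$, $\dot\omega=0$ at every point where*
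$$
|k^T\omega|\ge\gamma_*|k|^{-2}\quad\text{for all }k\in\mathbb Z^2\setminus\{0\}.
$$
*These coordinates converge uniformly to $(\theta,\nabla h(I))$ as $\widetilde H\to h$.*

## 3. Forced Motion of a Planar Hamiltonian System

In this section, we construct a valley along which bounded forces can produce only slow progress.

### 3.1 Two oscillators with narrow trenches

Write $q=(a,b)$ and $p=(p_a,p_b)$. Fix three smooth even functions:

- $v$ vanishes on $[0,1]$, has $v'>0$ on $(1,\infty)$, and equals $s-2$ for $s\ge3$. Let $v_+(s)=v(\max\{s,0\})$.
- $\chi$ equals $1$ near $0$, is nonincreasing on $[0,\infty)$, and vanishes on $[1,\infty)$.
- $\psi$ is convex and equals $|s|$ for $|s|\ge1/4$.

For $0<w<1/4$ and $\delta>0$, define
$$
U_w=v(a)+v(b)-\chi(a/w)v_+(b)-\chi(b/w)v_+(a)\ \ge 0,
$$
$$
\zeta=\frac{a+b}2-\psi\Big(\frac{a-b}2\Big),\qquad U=U_w+\tfrac12\delta^2\zeta^2.
$$
Thus $U_w$ is a separable well with narrow trenches along the two positive half-axes. The curve $\zeta=0$ enters along one trench and leaves along the other.

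Let $H=\frac12|p|^2+U$ and $H_w=\frac12|p|^2+U_w$. Then $H_w=e_1+e_2$, where
$$
e_1=\tfrac12p_a^2+v(a)-\chi(a/w)v_+(b),\qquad e_2=\tfrac12p_b^2+v(b)-\chi(b/w)v_+(a).
$$

**Proposition 1.** *There exist $w,\delta$ and $c_0,\varepsilon_0\in(0,1]$ with the following property. Suppose $\ddot q=-\nabla U(q)+f(t)$, where $|f|\le\varepsilon$ and $0<\varepsilon\le\varepsilon_0$. If $e_1=e_2$ and $8\le H\le128$ at $t=0$, then $|a|,|b|\le72$ for $0\le t\le c_0/\varepsilon$.*

**Proof.** *Step 1: the uncoupled system.* Let $E_1=\frac12p_a^2+v(a)$, $E_2=\frac12p_b^2+v(b)$ and $H_0=E_1+E_2$. At energy $E>1$, each oscillator has period
$$
P(E)=4\int_0^3\frac{ds}{\sqrt{2(E-v(s))}}+4\sqrt{2(E-1)}.
$$
This function is analytic, and
$$
P'(E)\ge\frac4{\sqrt{2(E-1)}}\Big(1-\frac3{2(E-1)}\Big)>0\quad\text{for }E>5/2.
$$
In action-angle variables $(\theta,I)$, the frequencies are $2\pi/P(E_i)$. Hence $h=H_0$ satisfies the hypotheses of Theorem 1 on the rectangle $\mathcal B$ given by $E_1,E_2\in[3,66]$. We choose $\theta_1=0$ on the section $\Sigma=\{a=\frac12,\ p_a>0\}$. On the slab $\frac14<a<\frac34$, we have $H_w=H_0$ and $e_i=E_i$.

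*Step 2: the effect of the trenches.* Let $\phi_w^t$ and $\phi_0^t$ be the flows of $H_w$ and $H_0$. Along $\phi_w^t$,
$$
\dot e_1=-\dot e_2=p_a\chi(b/w)v_+'(a)-p_b\chi(a/w)v_+'(b). \tag{5}
$$
On the set $\mathcal O=\{2\le e_1,e_2\le70\}$, we have $|a|,|b|\le72$ and $|p|^2\le280$. Also, $|p_a|\ge\sqrt2$ there whenever $|a|\le3$, and likewise for $b$. In any bounded time interval, an orbit in $\mathcal O$ therefore spends time $O(w)$ in the strips $|a|\le w$ and $|b|\le w$. By (5), $e_1$ and $e_2$ change by $O(w)$.

For $|a|\ge3$, we have $\ddot a=-\operatorname{sgn}a$ outside the strip $|b|\le w$, and $|\ddot a|\le1$ inside it. Thus, for small $w$, an orbit starting with $e_1,e_2\in[3,66]$ crosses $\Sigma$ transversally within a time bounded independently of $w$. Until then it stays in $\mathcal O$.

Next, suppose $x$ and $\phi_0^t(x)$ both lie in the slab, with $E_1(x),E_2(x)>2$. We claim that
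$$
\phi_w^t(x)\to\phi_0^t(x)\quad\text{as }w\to0, \tag{6}
$$
locally uniformly with all derivatives in $(t,x)$. The reference orbit meets the half-axes $\{a=0,b\ge1\}$ and $\{b=0,a\ge1\}$ finitely often and transversally. Away from these crossings, the two vector fields agree for small $w$.

Near a crossing of the first half-axis, use $a$ as the independent variable and the total energy $E$ as a parameter:
$$
\frac d{da}(b,p_b,t)=\frac{(p_b,\,-\partial_bU_w,\,1)}{p_a},\qquad p_a=\pm\sqrt{2E-2U_w-p_b^2}.
$$
The radicand is at least its unperturbed value, so it is bounded away from zero. The right-hand side and each of its derivatives in $(b,p_b,E)$ are bounded uniformly in $w$. They equal their unperturbed values for $|a|\ge w$. By Gronwall's inequality, applied also to the variational equations, the transition map across a small fixed interval of $a$ changes by $O(w)$ in every $C^k$ norm. The other half-axis is symmetric. Composing these maps proves (6).

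*Step 3: reduction to a small perturbation.* Although $H_w-H_0$ is not small, it becomes small after a symplectic change of variables. For actions near $\mathcal B$, define $\Psi$ on $0\le\theta_1\le2\pi$ by
$$
\Psi(\phi_0^t(x))=\phi_w^t(x),\qquad x\in\Sigma,\quad0\le t\le P(E_1(x)).
$$
For a Hamiltonian flow, the pullback of the symplectic form under $(t,x)\mapsto\phi^t(x)$ depends only on the restriction of the Hamiltonian to $\Sigma$. Hence $\Psi$ is symplectic. Also, $H_w\circ\Psi=H_0$, and $\Psi$ is the identity near $\theta_1=0$.

Fix a thin band $2\pi-\theta_*\le\theta_1\le2\pi$ contained in the slab. The same formula defines $\Psi$ slightly beyond $\theta_1=2\pi$, and by (6), $\Psi\to\mathrm{id}$ in $C^\infty$ near the band. The closed form $\Psi^*(p^Tdq)-p^Tdq$ has zero integral around the $\theta_2$-circle, because that circle can be moved to $\theta_1=0$. Hence $\Psi$ is exact. Near the band it therefore has a generating function $\theta^TI'+S(\theta,I')$, with $S$ single-valued and $S\to0$ in $C^\infty$.

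Multiply $S$ by a fixed cutoff in $\theta_1$ that equals one near $2\pi-\theta_*$ and zero near $2\pi$. The modified map, still denoted by $\Psi$, is the identity near both ends. It is thus a symplectic local diffeomorphism from $\mathbb T^2\times\mathcal B$ into $\mathbb R^4$ that fixes the points of $\Sigma$.

Outside the band, $H_w\circ\Psi=H_0$. On the band, $H_w\circ\Psi=H_0\circ\Psi\to H_0$ in $C^\infty$. By Step 2, the image of $\Psi$ lies in $\mathcal O$ for small $w$. Choosing first $w$ and then $\delta$ small makes $\widetilde H=H\circ\Psi$ as close to $H_0$ in $C^\infty$ as we wish.

*Step 4: crossing the tori.* Let $\alpha_0=P(E_2)/P(E_1)$. Since $P$ is strictly increasing, we can fix $\beta>0$ so small that
$$
\mathcal K=\{I\in\mathcal B:\ 7\le H_0\le129,\ |\alpha_0-1|\le2\beta\}
$$
lies in the interior of $\mathcal B$. Let $\mathcal C$ be the set of $s\in\mathbb R$ such that $|k_1s+k_2|\ge\gamma_0|k|^{-2}$ for all nonzero $k\in\mathbb Z^2$. Almost every $s$ has this property for some $\gamma_0>0$. We may therefore fix $\gamma_0$ and $m_0>0$ so that $\mathcal C$ meets each of the intervals
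$$
[1-\beta,\,1-\beta/2],\qquad[1+\beta/2,\,1+\beta] \tag{7}
$$
in measure at least $m_0$. These choices do not depend on $w$ or $\delta$.

Apply Theorem 1 with $\gamma_*=\pi\gamma_0/P(66)$, and put $\alpha=\omega_1/\omega_2$. For suitable $w$ and $\delta$, we have
$$
\omega_2\ge\pi/P(66),\qquad|\alpha-\alpha_0|\le\beta/4,\qquad|\widetilde H-H_0|\le1/4
$$
on $\mathbb T^2\times\mathcal K$. The derivative of $\alpha$ along the flow of $\widetilde H$ then vanishes wherever $\alpha\in\mathcal C$.

Now consider the solution in the statement. Initially $e_1=e_2\le64$, so $|a|,|b|\le66$ and $e_1=e_2\ge4-O(\delta^2)$. We use Step 2 and continuous dependence on the force, taking $w$ small and then $\delta,\varepsilon_0$ small. The solution stays in $\mathcal O$ until it reaches $\Sigma$ at a time $t_1$, at which
$$
|\alpha_0-1|\le\beta/4,\qquad 8-\tfrac14\le H\le128+\tfrac14.
$$

From time $t_1$, lift the solution through the local diffeomorphism $\Psi$. The lift obeys Hamilton's equations for $\widetilde H$ with the additional term $(D\Psi)^{-1}(0,f)$. While it remains in $\mathbb T^2\times\mathcal K$, we have $|d\widetilde H/dt|\le C\varepsilon$, and $|\dot\alpha|\le C\varepsilon$ whenever $\alpha\in\mathcal C$.

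To leave this set by time $t$, either $\widetilde H$ must change by at least $1/2$, or $\alpha$ must traverse one of the intervals (7). In the second case,
$$
m_0\le\int_{\{t'\in[t_1,t]:\ \alpha(t')\in\mathcal C\}}|\dot\alpha|\,dt'\le C\varepsilon(t-t_1).
$$
Both cases require $t-t_1\ge c_0/\varepsilon$ for some $c_0>0$. Until then, the solution lies in the image of $\Psi$, and hence in $\mathcal O$. ∎

### 3.2 A gate in a straight valley

Fix $w,\delta,c_0,\varepsilon_0$ as in Proposition 1. We now insert the well into a straight valley by a change of coordinates.

**Proposition 2.** *There exist $D\ge1$ and a smooth diffeomorphism $\Gamma=(X,Y)$ of $\mathbb R^2$, supported in $|q|<D$, with the following property. Let $0<\varepsilon\le\varepsilon_0$. Suppose that on a time interval*
$$
\ddot q=-Y\nabla Y+f,\qquad|f|\le\varepsilon,\qquad4\le(|\dot q|^2+Y^2)^{1/2}\le16,
$$
*and that $X(q(t))$ takes both values $-D$ and $D$. Then the interval has length at least $c_0/\varepsilon$.*

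**Proof.** We first write $U$ as $\frac12Y^2$. The partial derivatives $\zeta_a,\zeta_b$ are nonnegative and sum to one. Also, $\zeta\le\min\{a,b\}$ and $\zeta(1,0)=\zeta(0,1)=0$. We claim that
$$
\zeta\,\nabla\zeta^T\nabla U_w\ge0. \tag{8}
$$
By symmetry, it suffices to consider the term $\zeta\zeta_a\partial_aU_w$. The derivative $\partial_aU_w$ is zero or has the sign of $a$. This settles the case $\zeta>0$, in which $a>0$, and the case $\zeta<0$, $a\le0$. In the remaining case, $\zeta<0$, $a>0$ and $\zeta_a>0$. The last condition gives $b>a-\frac12$, and monotonicity of $\zeta$ then gives $a,b<1$. Thus $|a|,|b|<1$, where $U_w$ vanishes. This proves (8).

The vector field $Z=\nabla\zeta/|\nabla\zeta|^2$ is bounded, and $\zeta$ increases at unit rate along it. Let $X$ be constant along its orbits and equal to $(a-b)/2$ on the curve $\zeta=0$. Then $(X,\zeta)$ is a smooth orientation-preserving diffeomorphism of $\mathbb R^2$.

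Put $Y=\operatorname{sgn}(\zeta)\sqrt{2U}$. The curve $\zeta=0$ lies in the union of the positive half-axes and $[0,\frac12]^2$. Hence $U_w=0$ and $Y=\delta\zeta$ near this curve, so $Y$ is smooth. By (8), $Y$ has positive derivative along $Z$. Since also $|Y|\ge\delta|\zeta|$, the map $\Gamma_0=(X,Y)$ is an orientation-preserving diffeomorphism of $\mathbb R^2$.

A point with $|Y|\le16$ is within a bounded distance of $(\psi(X)+X,\psi(X)-X)$. We can therefore choose $X_0$ so that, for $|Y|\le16$, we have $a>200$ when $X=X_0$ and $b>200$ when $X=-X_0$.

Every orientation-preserving diffeomorphism of $\mathbb R^2$ is smoothly isotopic to the identity (Milnor, 1965, §6). Cutting off the vector field of the isotopy gives a compactly supported diffeomorphism $\Gamma$ that agrees with $\Gamma_0$ near $\Gamma_0^{-1}([-X_0,X_0]\times[-16,16])$. Choose $D>\max\{1,X_0\}$ so that $\Gamma$ is supported in $|q|<D$.

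A solution as in the statement has a subinterval on which $X$ stays in $[-X_0,X_0]$ and passes from one endpoint to the other. There, $\ddot q=-\nabla U+f$ and $8\le H\le128$. At the end where $a>200$, we have $e_1>128\ge e_1+e_2$, so $e_1>e_2$. At the other end, $e_2>e_1$. Hence $e_1=e_2$ at some intermediate time. After that time the solution leaves the square $|a|,|b|\le72$, which takes at least $c_0/\varepsilon$ by Proposition 1. ∎

### 3.3 Gates at all scales

One gate works only in a fixed energy range, so we use gates of many sizes. For an integer $K\ge1$, let
$$
\Lambda=\Lambda_K=DK2^K.
$$
For $1\le j<2^K$, let $d_j$ be the largest power of two dividing $j$. Then $\sum_jd_j=K2^{K-1}$.

Starting at $(2,0)$, place discs of radii $Dd_1/\Lambda,Dd_2/\Lambda,\dots$ end to end along the horizontal axis, once to the right and once to the left. Their diameters fill the segment $\mathcal S=[1,3]\times\{0\}$, and each diameter is at most $1/K$. We call the $j$th disc on either side a *gate of scale $d_j$*.

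Define a smooth diffeomorphism $\Phi_K$ as follows:

- On a gate of scale $d$ with center $o$, let $\Phi_K(q)=o+(d/\Lambda)\,\Gamma(\Lambda(q-o)/d)$.
- On the open unit disc centered at $(-2,0)$, use a fixed diffeomorphism supported in that disc which rotates the concentric closed disc of radius $\frac12$ by a right angle. This twist will limit the control force in Section 4.
- Elsewhere, let $\Phi_K$ be the identity.

The map $\Phi_K$ is supported in $1<|q|<3$. Both it and its inverse are $A$-Lipschitz, with $A\ge1$ independent of $K$. From now on, $(X,Y)=\Phi_K$.

**Proposition 3.** *For each $B\ge1$, there is $c_B>0$ such that the following holds for all sufficiently large $K$. If*
$$
\ddot q=-\Lambda Y\nabla Y+f,\qquad|f|\le B,\qquad q(0)=(2,0),\quad\dot q(0)=0,
$$
*then $|X(q(t))-2|<1$ for $0\le t\le c_B\sqrt\Lambda/K$.*

**Proof.** Use the time $\tau=\sqrt\Lambda\,t$, and let $s=(\Lambda|\dot q|^2+\Lambda^2Y^2)^{1/2}$. Since $\frac d{dt}\frac{s^2}2=\Lambda\dot q^Tf$, the function $s$ is $B$-Lipschitz in $\tau$. In particular, $s\le B\tau$.

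We say that a gate is crossed when $X$ traverses its horizontal diameter. Consider the vertical strip spanned by a gate of scale $d$. This strip is invariant under $\Phi_K$ and meets the interior of no other disc. In it, the variable $\Lambda(q-o)/d$ satisfies the equation of Proposition 2 in the time $\tau$, with force $f/d$ and with $s/d$ in place of $(|\dot q|^2+Y^2)^{1/2}$. Fix a power of two $d_*\ge B/\varepsilon_0$. For $d\ge d_*$, a crossing during which $4d\le s\le16d$ therefore takes $\tau$-time at least $c_0d/B$.

Let $\iota(\tau)$ count the gates whose diameters lie entirely between $2$ and $X$. Divide time into consecutive steps, according to the value of $s$ at the start of each step.

If $s<5d_*$, take a step of length one. During it, $\Lambda X$ changes by at most $A(5d_*+B)$. Every diameter is at least $1/\Lambda$, so $\iota$ increases by at most $A(5d_*+B)+1$.

Otherwise, choose a power of two $d\ge d_*$ with $5d\le s<10d$, and take a step of length $c_0d/(2B)$. Then $s$ stays in $[4d,16d]$, so no gate of scale $d$ is crossed during the step. Any $2d$ consecutive gates on one side include a gate of scale $d$. Hence $\iota$ increases by at most $2d$.

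In both cases, the increase is at most $C$ times the step length, where $C$ does not depend on $K$. Step lengths are bounded below. Since $s\le B\tau$, a step starting at time $\tau$ has length at most $\max\{1,\tau\}$. Therefore $\iota(\tau)\le C(2\tau+1)$.

Reaching $|X-2|=1$ requires $\iota=2^K-1$. For large $K$, this requires $t\ge c2^K/\sqrt\Lambda=c\sqrt\Lambda/(DK)$. ∎

## 4. The Mechanical System Case

We now give the valley a slope by defining
$$
V_K(q)=\tfrac12\big(X(q)^2+\Lambda_KY(q)^2\big). \tag{9}
$$
This is the potential of two linear springs composed with a map whose distortion is bounded independently of $K$. We first show that an admissible controller can apply only a bounded force near the gates, so that Proposition 3 applies.

**Proposition 4.** *There are universal constants $c_1>0$ and $K_*\in\mathbb N$ with the following property. Let $K\ge K_*$, let $V\in C^1$ agree with $V_K$ on $\frac12\le|q|\le4$, and let $q_0=(2,0)$. Under any admissible controller, every solution starting at $(q_0,0,0)$ satisfies*
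$$
V(q(t))>V(q_0)/4,\qquad|q(t)|>|q_0|/3\qquad\text{for }0\le t\le c_1\sqrt{\Lambda_K}/K.
$$

**Proof.** Evaluating (3) at $(q',0,x_2(t))$ gives $H_2(x_2(t))\ge q'^Tu(t)-V(q')$ for every $q'$. Since $W(t)\le V(q_0)$, we obtain
$$
H_1(q,p)+(q'-q)^Tu\le V(q_0)+V(q')\quad\text{for all }q'. \tag{10}
$$

Here $V(q_0)=2$. Consider the triangle with vertices $(4,0)$ and $(-2,\pm\frac12)$. Because of the twist, $Y=0$ and $V\le8$ at all three vertices. The left side of (10) is affine in $q'$, so it is at most $10$ for every $q'$ in the triangle.

The segment $\mathcal S$ lies inside the triangle, at distance $1/\sqrt{145}>0.08$ from its boundary. Whenever $\operatorname{dist}(q,\mathcal S)\le0.04$, we may therefore maximize over $|q'-q|\le0.04$ to get $H_1+0.04|u|\le10$. In particular,
$$
|u|\le250,\qquad|Y|\le\sqrt{20/\Lambda}. \tag{11}
$$

Let $t_*$ be the first time at which $|X-2|=1$ or $\operatorname{dist}(q,\mathcal S)=0.04$. The map $\Phi_K$ moves points near $\mathcal S$ by at most $1/K$. Up to time $t_*$, (11) thus gives
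$$
\operatorname{dist}(q,\mathcal S)\le\sqrt{20/\Lambda}+1/K<0.04
$$
for large $K$. If $t_*$ is finite, it follows that $|X-2|=1$ at $t_*$.

Up to $t_*$, the plant satisfies the equation of Proposition 3 with $f=u-X\nabla X$ and $B=250+3A$. Hence $t_*>c_B\sqrt\Lambda/K$. Before $t_*$, we have $V\ge X^2/2>1/2$ and $|q|\ge0.96$. ∎

**Theorem 2.** *There are universal constants $c,\kappa_0>0$ with the following property. Whenever $L/\eta\ge\kappa_0$, there exist a smooth $V\in\mathcal P_2(\eta,L)$ and a point $q_0$ such that every admissible controller for (1) has*
$$
T(q_0)\ge c\,\frac{\sqrt L}{\eta\log(L/\eta)}.
$$
*In particular, this holds for every certified NINODE controller, of any order and with any side signal.*

**Proof.** We have $V_K=\frac12|G|^2$, where $G=(X,\sqrt\Lambda\,Y)$ is $A^{-1}$-inverse Lipschitz and $G(0)=0$. Thus $|G|\ge|q|/A$ and $|\nabla V_K|\ge|G|/A$, so (2) holds with constant $A^{-2}$. This is the PLNet argument of Wang et al. (2024).

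The Hessian is
$$
\nabla^2V_K=\nabla X\nabla X^T+X\nabla^2X+\Lambda\big(\nabla Y\nabla Y^T+Y\nabla^2Y\big).
$$
On a gate of scale $d\ge1$, the second derivatives of $\Phi_K$ are bounded by $C\Lambda/d$, while $|X|\le3$ and $|Y|\le Dd/\Lambda$. On the twisted disc, $X$, $Y$ and their second derivatives are bounded by a constant. Elsewhere the second derivatives vanish. Therefore $\nabla V_K$ is $A_1\Lambda_K$-Lipschitz for a universal constant $A_1$.

Let $V=\eta A^2V_K$, with $K$ the largest integer such that $\eta A^2A_1\Lambda_K\le L$. Then $V\in\mathcal P_2(\eta,L)$, and $K\ge K_*$ if $\kappa_0$ is large. Since $\Lambda_{K+1}\le4\Lambda_K$, we have $\Lambda_K\ge cL/\eta$. Also, $K\le C\log(L/\eta)$.

Divide $V$, $u$ and $H_2$ by $\eta A^2$, and use the time $A\sqrt\eta\,t$. This preserves (1) and admissibility. Proposition 4 now gives $T(q_0)\ge c_1\sqrt{\Lambda_K}/(AK\sqrt\eta)$, which proves the claim. ∎

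We next show that Theorem 2 is tight up to the logarithm. The controller below stores the energy it absorbs and keeps its elastic force directed against the velocity. A similar principle underlies synchronized switch damping (Richard et al., 2000).

Let $x_2\in\mathbb R^{n+1}$, $z=(q,p)$, $\Pi=[\,I_n\ \ 0\,]$ and $k=\eta/4$. For parameters $\rho,\nu,\Omega>0$, put
$$
\xi=x_2-\sqrt k\,\Pi^Tq,\qquad\hat n=\frac{(-p,\nu)}{\sqrt{|p|^2+\nu^2}},
$$
and use (4) with
$$
H_2=\tfrac12|x_2|^2,\quad C_2=\sqrt k\,\Pi x_2,\quad J_2=\Omega(\hat n\xi^T-\xi\hat n^T),\quad R_2=\rho I. \tag{12}
$$
This controller is smooth. It is certified with $\gamma=1$ and $\overline\mu=\sqrt\eta/2$.

**Theorem 3.** *There is a universal constant $N$ with the following property. Let $0<\eta\le L$, $0<W_-<W_+$ and $\rho=\eta/\sqrt L$. Then there exist $\nu,\Omega$ such that, for every $n$ and every $V\in\mathcal P_n(\eta,L)$, the closed loop (1), (4), (12) satisfies*
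$$
W(t+N/\rho)\le\tfrac12W(t)\quad\text{whenever }W_-\le W(t)\le W_+.
$$
*In particular, $T(q_0)\le3N/\rho$ if $8W_-\le V(q_0)\le W_+$. For convex $V\in\mathcal P_n(\eta,L)$, the same statements hold with $\rho=\sqrt\eta$.*

**Proof.** Let $\widehat V=V-\frac k2|q|^2$. From (2), $|\nabla V|\ge\eta|q|$, and so
$$
\tfrac34V\le\widehat V\le V,\qquad|\nabla\widehat V|\ge\tfrac34|\nabla V|\ge\sqrt{\eta\widehat V}. \tag{13}
$$
The closed loop satisfies
$$
\dot p=-\nabla\widehat V+\sqrt k\,\Pi\xi,\qquad\dot\xi=(J_2-\rho I)\xi-\sqrt k\,\Pi^Tp,
$$
$$
W=\widehat V+\tfrac12|p|^2+\tfrac12|\xi|^2,\qquad\dot W=-\rho|\xi|^2.
$$
Since $|\nabla V|^2\le2LV$ and $|\nabla\widehat V|\le\frac54|\nabla V|$, we also have $|\dot p|\le3\sqrt{LW}$.

Let $\sigma=\hat n^T\xi$. Then
$$
\dot\sigma=\Omega(|\xi|^2-\sigma^2)+\dot{\hat n}^T\xi-\rho\sigma+\frac{\sqrt k\,|p|^2}{\sqrt{|p|^2+\nu^2}}.
$$
The vector $\dot{\hat n}$ is orthogonal to $\hat n$ and has norm at most $|\dot p|/\nu$. Thus $|\dot{\hat n}^T\xi|\le(|\dot p|/\nu)\sqrt{|\xi|^2-\sigma^2}$. The last term in $\dot\sigma$ is at least $\sqrt k(|p|-\nu)$. Completing the square gives, for $W\le W_+$,
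$$
\sqrt k\,|p|\le\dot\sigma+\rho|\xi|+\sqrt k\,\nu+\frac{9LW_+}{4\Omega\nu^2}. \tag{14}
$$
Given $N\ge1$, choose $\nu$ and then $\Omega$ so that the last two terms sum to at most $\rho\sqrt{W_-/N}$.

Suppose that $W$ starts at $W_0\in[W_-,W_+]$ and stays above $W_0/2$ on an interval of length $N/\rho$. Write $\langle\cdot\rangle$ for the average over this interval. All constants $C$ below are universal and independent of $N$. The identity for $\dot W$, followed by (14) and $|\sigma|\le\sqrt{2W_0}$, gives
$$
\langle|\xi|\rangle\le\sqrt{W_0/N},\qquad\langle|p|\rangle\le C\frac\rho{\sqrt\eta}\sqrt{W_0/N}. \tag{15}
$$
Since $\rho\le\sqrt\eta$ and $|p|,|\xi|\le\sqrt{2W_0}$, it follows that $\langle|p|^2+|\xi|^2\rangle\le CW_0/\sqrt N$. We show below that
$$
\langle\widehat V\rangle\le CW_0/\sqrt N. \tag{16}
$$
For large $N$, these bounds contradict $\langle W\rangle\ge W_0/2$.

First let $\rho=\eta/\sqrt L$. Divide the interval into pieces $\mathcal I$ of length $\ell\in[1/\sqrt L,2/\sqrt L]$. On each piece, let $\varphi$ be the symmetric tent function with integral one that vanishes at the endpoints. Then $\varphi\le2/\ell$ and $|\dot\varphi|\le4/\ell^2$. Integration by parts gives
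$$
\int_{\mathcal I}\varphi\nabla\widehat V\,dt=\int_{\mathcal I}\dot\varphi\,p\,dt+\sqrt k\int_{\mathcal I}\varphi\,\Pi\xi\,dt.
$$
Since $\nabla\widehat V$ is $2L$-Lipschitz, at every time in $\mathcal I$ we have
$$
|\nabla\widehat V|\le\Big(2L+\frac4{\ell^2}\Big)\int_{\mathcal I}|p|\,dt+\frac{2\sqrt k}\ell\int_{\mathcal I}|\xi|\,dt.
$$
Averaging and using (15) yields
$$
\langle|\nabla\widehat V|\rangle\le8\sqrt L\langle|p|\rangle+2\sqrt k\langle|\xi|\rangle\le C\sqrt{\eta W_0/N}.
$$
By (13), $\widehat V\le\sqrt{W_0/\eta}\,|\nabla\widehat V|$, and (16) follows.

Now let $V$ be convex and $\rho=\sqrt\eta$. Then $q^T\nabla\widehat V\ge V-k|q|^2\ge\widehat V/2$, so
$$
\tfrac12\widehat V\le|p|^2+\sqrt k\,|q||\xi|-\frac d{dt}(q^Tp).
$$
Averaging, with (15) and $|q|\le C\sqrt{W_0/\eta}$, again gives (16).

Finally, suppose $8W_-\le V(q_0)\le W_+$. After three intervals of length $N/\rho$, we have $W\le V(q_0)/8$. From then on, $V\le\frac43W<V(q_0)/4$. ∎

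The order $1/\sqrt\eta$ for convex potentials cannot be improved. For $V=\frac12\eta|q|^2$, inequality (10) with $q'=q$ gives $|p|\le\sqrt\eta\,|q_0|$. Every admissible controller therefore has $T(q_0)\ge1/(2\sqrt\eta)$ for $q_0\ne0$.

## 5. Illustrative Examples

Shi et al. (2025) assume (2) but no Lipschitz bound on $\nabla V$. The following examples show that, under these hypotheses, no choice of admissible controller can guarantee exponential stability.

**Theorem 4.** *Consider the plant (1) with $n=2$.*

*(a) For any function $g:(0,\infty)\to(0,\infty)$, there exist a smooth $V$ satisfying (2) and points $q_m$ with $|q_m|\to\infty$ such that every admissible controller has $T(q_m)\ge g(|q_m|)$ for all $m$. No admissible controller makes the origin globally exponentially stable.*

*(b) There exists a $C^1$ potential $V$ satisfying (2), smooth away from the origin, for which no admissible controller makes the origin locally exponentially stable.*

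**Proof.** We will choose integers $K_m\ge K_*$ and radii $r_m$, $m\ge1$, such that the annuli $\mathcal A_m=\{r_m/2\le|q|\le4r_m\}$ are disjoint. Let $\Phi(q)=r_m\Phi_{K_m}(q/r_m)$ on $\mathcal A_m$, and let $\Phi$ be the identity elsewhere. Then $\Phi$ preserves each annulus, and both $\Phi$ and $\Phi^{-1}$ are $A$-Lipschitz.

We will also choose a smooth function $\lambda\ge1$ on $(0,\infty)$ with
$$
\lambda=\Lambda_{K_m}\ \text{ on }[r_m/2,4r_m],\qquad r\lambda'(r)\ge-\lambda(r).
$$
Define
$$
V=F\circ\Phi,\qquad F(y)=\tfrac12\big(y_1^2+\lambda(|y|)y_2^2\big),\qquad F(0)=0.
$$
For $y\ne0$, we have $y^T\nabla F\ge F\ge\frac12|y|^2$, and hence $|\nabla F|^2\ge F/2$. Thus $V$ satisfies (2) with $\eta=1/(4A^2)$.

On $\mathcal A_m$, we have $V(q)=r_m^2V_{K_m}(q/r_m)$. Dividing $q,p,u$ by $r_m$ and $V,H_2$ by $r_m^2$ preserves (1), time and admissibility. Let $q_m=(2r_m,0)$. By Proposition 4, every solution starting at $(q_m,0,0)$ satisfies
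$$
V(q(t))>V(q_m)/4,\qquad|q(t)|>|q_m|/3\qquad\text{for }t\le t_m:=c_1\sqrt{\Lambda_{K_m}}/K_m. \tag{17}
$$
If $K_m\to\infty$, then $t_m\to\infty$. In that case, (17) rules out any estimate $|q(t)|\le Ce^{-ct}|q_m|$ with constants independent of $m$.

For (a), take $r_m=10^m$, and let $K_m$ increase so quickly that $t_m\ge g(2r_m)$. Choose $\lambda$ nondecreasing and constant near zero. Then $V$ is smooth, and (17) proves the claim.

For (b), take $r_m=100^{-m}$ and $K_m=K_*+m$. Successive values of $\Lambda_{K_m}$ differ by a factor of at most $4$, while the endpoints of each gap $[4r_{m+1},r_m/2]$ differ by a factor of $12.5$. We can therefore choose $\lambda$ nonincreasing with $|r\lambda'|\le\lambda$. Since $r_m\Lambda_{K_m}\le C25^{-m}$, we have $|\nabla F(y)|\le C|y|\lambda(|y|)\to0$ as $y\to0$. Hence $V$ is of class $C^1$. As $q_m\to0$, (17) excludes local exponential stability. ∎

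## 6. Conclusion

For undamped unit-mass plants with PL potentials and large $L/\eta$, the best worst-case settling time under admissible NI control is $\sqrt L/\eta$, up to a logarithmic factor. For convex potentials it has order $1/\sqrt\eta$. Certified NINODE controllers with position and velocity side signals achieve both upper bounds, so relaxing their Lipschitz constraints gains at most a logarithm in the worst case. Under the PL hypothesis alone, they cannot always achieve exponential stability.

These are worst-case results for constructed plants, and the constants obtained from the KAM theorem are not explicit. They do not cover controllers with feedthrough, such as the static potential shaping of Shi and Manchester (2026), which can alter the valley itself. We do not know whether the logarithm is necessary, or whether Theorem 3 holds without a side signal.
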